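\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\NCFD}{\mathit{NCFD}}
\newcommand{\one}{\tfrac{1}{1}}
\newcommand{\zero}{\tfrac{1}{0}}

\begin{document}

\title{A Short Proof of the Controllability Theorem for Bi-Fuzzy Discrete Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bi-fuzzy discrete event systems (BFDESs) are automata whose transition degrees are normal convex fuzzy sets. Consider a specification that lies in the plant language and gives full degree to the empty string. Deng and Qiu proved that an admissible supervisor achieves its prefix-closure exactly when the bi-fuzzy controllability condition holds. In this paper, we give a shorter proof. The synthesis problem separates into independent lattice equations in one unknown, and one use of the modular law solves each of them. The nonblocking theorem follows at once. We also show that the modular law cannot be weakened: if the degrees are taken from a bounded lattice, then the controllability theorem holds if and only if that lattice is modular.
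\end{abstract}

\begin{IEEEkeywords}
Bi-fuzzy discrete event systems, type-2 fuzzy sets, supervisory control, controllability, modular lattices.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{D}{iscrete} event systems (DESs) are controlled by disabling events, and some events cannot be disabled. The controllability theorem of Ramadge and Wonham \cite{RW} determines which behaviors can be enforced under this constraint. Lin and Ying \cite{LY} introduced fuzzy DESs, whose states and transitions carry degrees in $[0,1]$. Controllability theorems for these systems were then obtained independently by Qiu \cite{Qiu} and by Cao and Ying \cite{CY}.

Deng and Qiu \cite{DQ} replaced the numerical degrees by the normal convex degrees of type-2 fuzzy set theory, and called the resulting model a bi-fuzzy DES (BFDES). Their main result is the controllability theorem \cite[Theorem~1]{DQ}. Its proof, the only one we know of, bounds the closed-loop language from above and from below within an induction, and then establishes necessity by a separate calculation.

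In this paper, we substitute the desired language into the closed-loop recursion and solve for the supervisor. Each value of the supervisor then occurs in just one equation, and both directions of the theorem can be read from it. The tools are not new. The equation is solved by Dedekind's transposition principle \cite{Birkhoff}. Its solution is a case-free form of Qiu's supervisor \cite{Qiu}, and a slight variant of the supervisor in \cite{DQ}. The lattice laws for the degrees are due to Mizumoto and Tanaka \cite{MT}, and we verify them by the monotone envelopes of Walker and Walker \cite{WW} and Harding, Walker and Walker \cite{HWW}. No result of these works is assumed.

The paper makes the following contributions.
\begin{enumerate}
\item In Section IV-A, the controllability theorem is given a short proof under its original hypotheses.
\item In Section IV-B, the nonblocking theorem \cite[Theorem~2]{DQ} is deduced from it in the usual way.
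\item In Section IV-C, the one identity used in the proof, the modular law, is shown to be necessary for the theorem to hold over a bounded lattice of degrees.
\end{enumerate}

Sections II and III recall the model, Section V compares the proof with earlier ones, and Section VI concludes. Appendix B proves the two auxiliary facts that we use. Appendix A is a supplement on the existence of prefix-closures.

\section{Preliminaries}

Fix a set $J\subseteq[0,1]$ of primary memberships with $0,1\in J$, for example $[0,1]$ itself or a finite set. We write $\wedge$ and $\vee$ for the minimum and maximum of real numbers.

\begin{definition}
A \emph{normal convex fuzzy degree} is a function $f:J\to[0,1]$ that attains the value $1$ and satisfies $f(t)\ge f(v)\wedge f(w)$ whenever $v\le t\le w$. These functions form the set $\NCFD$. Their \emph{meet} and \emph{join} are
\begin{align*}
(f\sqcap g)(t)&=\sup_{v\wedge w=t}\,\bigl(f(v)\wedge g(w)\bigr),\\
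(f\sqcup g)(t)&=\sup_{v\vee w=t}\,\bigl(f(v)\wedge g(w)\bigr).
\end{align*}
We write $f\sqsubseteq g$ if $f\sqcap g=f$. The indicator functions of $\{0\}$ and $\{1\}$ are denoted by $\zero$ and $\one$.
\end{definition}

\begin{proposition}\label{prop:lattice}
$(\NCFD,\sqcap,\sqcup)$ is a lattice with order $\sqsubseteq$, least element $\zero$ and greatest element $\one$. It satisfies the \emph{modular law}
\begin{equation}\label{eq:mod}
b\sqsubseteq a\ \Longrightarrow\ a\sqcap(b\sqcup c)=b\sqcup(a\sqcap c).
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\section{Bi-Fuzzy DESs and Their Languages}

We follow \cite{DQ}, omitting the hats on the symbols. Let $\Sigma$ be a set of events, and let $\epsilon$ be the empty string. A \emph{bi-fuzzy language} is a function $\Sigma^*\to\NCFD$. Inclusion $\subseteq$ and intersection $\cap$ of languages are defined string by string from $\sqsubseteq$ and $\sqcap$.

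\begin{definition}
A \emph{BFDES} $G$ with $n$ crisp states is given by an initial vector $x_0$, a final vector $x_m$, and an $n\times n$ matrix $[\sigma_{ij}]$ for each $\sigma\in\Sigma$, all with entries in $\NCFD$. Its state after a string is determined by
\[
x(\epsilon)=x_0,\qquad x(s\sigma)_j=\bigsqcup_i\bigl(x(s)_i\sqcap\sigma_{ij}\bigr).
\]
Its \emph{generated} and \emph{marked} languages take the value $\one$ at $\epsilon$, and for $s\ne\epsilon$ they are
\[
L_G(s)=\bigsqcup_i x(s)_i,\qquad
L_{G,m}(s)=\bigsqcup_i\bigl(x(s)_i\sqcap x_{m,i}\bigr).
\]
\end{definition}

\begin{proposition}\label{prop:mono}
$L_G(sw)\sqsubseteq L_G(s)$ for all $s,w\in\Sigma^*$, and $L_{G,m}\subseteq L_G$.
\end{proposition}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\begin{definition}
The \emph{prefix-closure} of a bi-fuzzy language $K$ is given by the least upper bounds
\begin{equation}\label{eq:pr}
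pr(K)(s)=\bigsqcup_{w\in\Sigma^*}K(sw).
\end{equation}
\end{definition}

As in \cite{DQ}, a statement about $pr(K)$ presupposes that these joins exist. This is no restriction on $K$ when $J$ is closed, in particular when $J$ is finite or equal to $[0,1]$ (Appendix A).

\section{Supervisory Control via the Modular Law}

\subsection{The Controllability Theorem}

Let $\Sigma_{uc}:\Sigma\to\NCFD$ assign to each event its degree of uncontrollability.

\begin{definition}\label{def:sup}
A \emph{supervisor} is a function $S:\Sigma^*\to\NCFD^{\Sigma}$. It is \emph{admissible} if, for all $s\in\Sigma^*$ and $\sigma\in\Sigma$,
\[
\Sigma_{uc}(\sigma)\sqcap L_G(s\sigma)\sqsubseteq S(s)(\sigma).
\]
The \emph{closed-loop language} is defined by $L_{S/G}(\epsilon)=\one$ and
\begin{equation}\label{eq:rec}
L_{S/G}(s\sigma)=L_{S/G}(s)\sqcap L_G(s\sigma)\sqcap S(s)(\sigma).
\end{equation}
\end{definition}

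\begin{theorem}[Deng and Qiu]\label{thm:main}
Let $G$ be a BFDES, and let $K\subseteq L_G$ satisfy $K(\epsilon)=\one$. An admissible supervisor $S$ with $L_{S/G}=pr(K)$ exists if and only if
\begin{equation}\label{eq:ctrl}
pr(K)(s)\sqcap\Sigma_{uc}(\sigma)\sqcap L_G(s\sigma)\sqsubseteq pr(K)(s\sigma)
\end{equation}
for all $s\in\Sigma^*$ and $\sigma\in\Sigma$.
\end{theorem}

\begin{IEEEproof}
For each pair $(s,\sigma)$, put
\begin{gather*}
a=pr(K)(s)\sqcap L_G(s\sigma),\qquad b=pr(K)(s\sigma),\\
c=\Sigma_{uc}(\sigma)\sqcap L_G(s\sigma),
\end{gather*}
so that \eqref{eq:ctrl} reads $a\sqcap c\sqsubseteq b$. Every term $K(s\sigma w)$ of the join $b$ is also a term of $pr(K)(s)$, and it lies below $L_G(s\sigma w)\sqsubseteq L_G(s\sigma)$. Hence $b\sqsubseteq a$.

The recursion \eqref{eq:rec} has exactly one solution with initial value $\one=pr(K)(\epsilon)$. So $S$ is admissible with $L_{S/G}=pr(K)$ if and only if each value $y=S(s)(\sigma)$ solves
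\begin{equation}\label{eq:local}
a\sqcap y=b,\qquad c\sqsubseteq y.
\end{equation}
As $a,b,c$ do not involve $S$, these values can be chosen independently. If $y$ is a solution, then $a\sqcap c\sqsubseteq a\sqcap y=b$. If $a\sqcap c\sqsubseteq b$, then $y=b\sqcup c$ is a solution, since by \eqref{eq:mod}
\[
a\sqcap(b\sqcup c)=b\sqcup(a\sqcap c)=b.
\]
\end{IEEEproof}

\begin{remark}
Every solution of \eqref{eq:local} lies above both $b$ and $c$. Thus, when \eqref{eq:ctrl} holds, the supervisor found in the proof,
\begin{equation}\label{eq:least}
S(s)(\sigma)=pr(K)(s\sigma)\sqcup\bigl(\Sigma_{uc}(\sigma)\sqcap L_G(s\sigma)\bigr),
\end{equation}
is the least admissible supervisor that achieves $pr(K)$.
\end{remark}

\subsection{The Nonblocking Controllability Theorem}

\begin{definition}\label{def:nb}
The language marked by the closed loop is $L_{S/G,m}=L_{S/G}\cap L_{G,m}$. The supervisor $S$ is \emph{nonblocking} if $L_{S/G}=pr(L_{S/G,m})$.
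\end{definition}

\begin{theorem}[Deng and Qiu]
Let $G$ be a BFDES, and let $K\subseteq L_{G,m}$ satisfy $K(\epsilon)=\one$. An admissible nonblocking supervisor $S$ with $L_{S/G}=pr(K)$ and $L_{S/G,m}=K$ exists if and only if \eqref{eq:ctrl} holds for all $s,\sigma$ and $K=pr(K)\cap L_{G,m}$.
\end{theorem}

\begin{IEEEproof}
Theorem \ref{thm:main} applies because $L_{G,m}\subseteq L_G$. Every supervisor with $L_{S/G}=pr(K)$ marks the same language $pr(K)\cap L_{G,m}$. When this language is $K$, the supervisor is nonblocking by definition.
\end{IEEEproof}

\begin{remark}
Our definitions correct two misprints in \cite[Definition~10]{DQ}. The recursion must include $s=\epsilon$, and the last factor in Equation (22) there must be $L_{G,m}(s)$. The proofs in \cite{DQ} use these corrected forms.

We have also taken convexity relative to one common set $J$. The absorption law in \cite[Table~I]{DQ} fails if each degree need only be convex on its own support, as the indicator functions of $\{0,1\}$ and $\{0.5\}$ show. In any case, the proofs above use only the conclusion of Proposition \ref{prop:lattice}, so they apply to every class of degrees that obeys that table.
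\end{remark}

\subsection{Necessity of the Modular Law}

The definitions of Sections III and IV make sense with any bounded lattice $D$ in place of $\NCFD$. We keep the symbols $\zero$ and $\one$ for its bounds. The next result shows that no law weaker than \eqref{eq:mod} would suffice for the proof.

\begin{theorem}\label{thm:conv}
Let $D$ be a bounded lattice. The statement of Theorem \ref{thm:main} holds over $D$, for all plants, all $\Sigma_{uc}$ and all specifications whose prefix-closure exists, if and only if $D$ is modular.
\end{theorem}

\begin{IEEEproof}
If $D$ is modular, the proofs of Proposition \ref{prop:mono} and Theorem \ref{thm:main} apply without change.

Conversely, let $a,b,c\in D$ with $b\sqsubseteq a$, and put $d=b\sqcup(a\sqcap c)$. In every lattice, $d\sqsubseteq a\sqcap(b\sqcup c)$. Take a plant with two states and $x_0=[\one\ \one]$, whose events $\tau,\sigma$ are the two permutation matrices. Then $L_G$ is constantly $\one$. Set $\Sigma_{uc}(\tau)=\zero$, $\Sigma_{uc}(\sigma)=c$, and
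\[
K(s)=\begin{cases}
a,&s=\tau,\\
d,&s=\tau w\text{ with }w\ne\epsilon,\\
\one,&\text{otherwise}.
\end{cases}
\]
Extending a string never increases $K$, so $pr(K)=K$. Condition \eqref{eq:ctrl} is trivial for the event $\tau$. It also holds for $\sigma$: we have $K(s\sigma)=K(s)$ unless $s=\tau$, and there the condition reads $a\sqcap c\sqsubseteq d$.

Hence some admissible $S$ achieves $K$. Its value $y=S(\tau)(\sigma)$ satisfies $c\sqsubseteq y$ and $a\sqcap y=d$, so also $b\sqsubseteq d\sqsubseteq y$. Therefore $a\sqcap(b\sqcup c)\sqsubseteq a\sqcap y=d$, which proves \eqref{eq:mod}.
\end{IEEEproof}

\section{The Present Proof vs.\ Earlier Proofs}

The proof in \cite{DQ} is also elementary, and its supervisor $pr(K)(s\sigma)\sqcup\Sigma_{uc}(\sigma)$ is close to \eqref{eq:least}. The simplification consists in the following steps being removed.
\begin{enumerate}
\item The induction in \cite{DQ} carries an upper and a lower estimate of the closed-loop language (Equations (29)--(33) there). Here that language is never estimated. All that remains of the induction is the uniqueness of a recursively defined function.
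\item Necessity needs no calculation of its own. It is the monotonicity of $y\mapsto a\sqcap y$ in \eqref{eq:local}.
\item The argument in \cite{DQ} passes through general properties of the operator $pr$, which rest on its Propositions 1--3, and through a decomposition of an infinite join. Here these are replaced by the one inequality $b\sqsubseteq a$, checked term by term.
\item Distributivity is used in \cite{DQ} both in the induction and to rearrange a double join when proving that $L_G$ does not increase. Here the latter fact is also checked term by term, and only one use of the modular law is left.
\end{enumerate}

The proofs for numerical degrees proceed by cases. Cao and Ying \cite[Theorem~1]{CY} have a crisp set of uncontrollable events, and they treat the two kinds of events separately within an induction. Their Proposition 4 and Remark 1 anticipate \eqref{eq:local}: they express controllability by equalities and describe a range of permissible supervisor values. Qiu \cite[Theorem~1]{Qiu} allows degrees of uncontrollability. In our notation, he takes $y=c$ if $\Sigma_{uc}(\sigma)\ge b$, and $y=b$ otherwise. On $[0,1]$ this equals \eqref{eq:least}, but for bi-fuzzy degrees a choice between $b$ and $c$ is not enough.

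\begin{example}
Identify closed subintervals of $J=[0,1]$ with their indicator functions, so that $\sqcap$ and $\sqcup$ act on endpoints. Let $a=[0.5,0.6]$, $b=[0.4,0.6]$ and $c=[0.2,0.8]$. Then $a\sqcap c=[0.2,0.6]\sqsubseteq b\sqsubseteq a$. Neither $b$ nor $c$ solves \eqref{eq:local}, whereas $b\sqcup c=[0.4,0.8]$ does.
\end{example}

The proof of Theorem \ref{thm:main} uses the plant only through $L_G(sw)\sqsubseteq L_G(s)$. With $D=[0,1]$, it therefore also proves Qiu's theorem, for both max-min and max-product plants, without cases.

\section{Conclusions}

The controllability theorem for BFDESs has been reduced to one fact about modular lattices: if $b\sqsubseteq a$, then $a\sqcap y=b$ has a solution above $c$ exactly when $a\sqcap c\sqsubseteq b$. This fact yields both directions of the theorem, together with the least supervisor. Among bounded lattices of degrees, the modular ones are precisely those for which the theorem is true.

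\appendices

\section{Existence of Prefix-Closures}

This appendix is not used in the proofs of the theorems. It shows that \eqref{eq:pr} is defined for every $K$ when $J$ is closed. Completeness for $J=[0,1]$ is studied in \cite{HWW}.

\begin{proposition}
If $J$ is closed, then every nonempty family $(f_i)$ in $\NCFD$ has a least upper bound.
\end{proposition}

\begin{IEEEproof}
We use the envelopes of Appendix B, by which $f\sqsubseteq g$ means $f^R\le g^R$ and $f^L\ge g^L$. Put $P=\sup_i f_i^R$ and $Q=\inf_i f_i^L$. The upper bounds of the family are the degrees $g$ with $g^R\ge P$ and $g^L\le Q$. The set $U=\{t\in J:Q(t)=1\}$ contains $1$ and is upward closed in $J$. Every upper bound attains the value $1$ at a point of $U$.

There is a $t\in U$ such that $g^R(t)=1$ for every upper bound $g$. Indeed, let $p=\inf U\in J$. If $p\in U$, take $t=p$. Otherwise $f_i^L(p)<1$ for some $i$, so $f_i(t)=1$ at some $t>p$. Then $t\in U$ and $P(t)=1$, as required.

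Define $h(v)=Q(v)$ for $v\le t$ and $h(v)=P(v)$ for $v>t$. This function is nondecreasing up to $h(t)=1$ and nonincreasing afterwards, so $h\in\NCFD$. Moreover, $h^L=Q$, while $h^R$ equals $1$ up to $t$ and equals $P$ afterwards. Hence $h$ is an upper bound and lies below every upper bound.
\end{IEEEproof}

\section{Proofs of the Auxiliary Propositions}

\begin{IEEEproof}[Proof of Proposition \ref{prop:lattice}]
Following \cite{WW,HWW}, put
\[
f^L(t)=\sup_{v\le t}f(v),\qquad f^R(t)=\sup_{v\ge t}f(v).
\]
Convexity says exactly that $f=f^L\wedge f^R$.

Let $f,g\in\NCFD$ and $h=f\sqcap g$. We have $v\wedge w\ge t$ exactly when both variables are at least $t$. We have $v\wedge w\le t$ exactly when one of them is at most $t$, and the other can then be placed where its function equals $1$. Therefore
\[
h^R=f^R\wedge g^R,\qquad h^L=f^L\vee g^L.
\]
Likewise, $v\wedge w=t$ means that one variable equals $t$ and the other is at least $t$, so
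\begin{align*}
h&=(f\wedge g^R)\vee(g\wedge f^R)\\
 &=(f^L\vee g^L)\wedge f^R\wedge g^R=h^L\wedge h^R.
\end{align*}
Thus $h$ is convex. Also $h(v\wedge w)=1$ if $f(v)=g(w)=1$, so $h\in\NCFD$. Reversing the order of $J$ gives the same statements for $\sqcup$, with $L$ and $R$ exchanged.

Consequently, $f\mapsto(f^R,-f^L)$ is an injection that turns $\sqcap$ and $\sqcup$ into pointwise minimum and maximum. The lattice laws and \eqref{eq:mod} hold for real numbers, and hence in $\NCFD$. Finally, $v\wedge1=v=v\vee0$ gives $f\sqcap\one=f=f\sqcup\zero$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:mono}]
The degree $L_G(s\sigma)$ is a join of terms $x(s)_i\sqcap\sigma_{ij}$, each of which lies below $x(s)_i\sqsubseteq L_G(s)$. So $L_G(s\sigma)\sqsubseteq L_G(s)$, and iteration gives the first claim. The terms $x(s)_i\sqcap x_{m,i}$ have the same bound, which gives the second.
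\end{IEEEproof}

\begin{thebibliography}{9}

\bibitem{RW}
P. J. Ramadge and W. M. Wonham, ``Supervisory control of a class of discrete event processes,'' \emph{SIAM J. Control Optim.}, vol.~25, no.~1, pp.~206--230, 1987.

\bibitem{LY}
F. Lin and H. Ying, ``Modeling and control of fuzzy discrete event systems,'' \emph{IEEE Trans. Syst., Man, Cybern. B}, vol.~32, no.~4, pp.~408--415, 2002.

\bibitem{Qiu}
D. Qiu, ``Supervisory control of fuzzy discrete event systems: A formal approach,'' \emph{IEEE Trans. Syst., Man, Cybern. B}, vol.~35, no.~1, pp.~72--88, 2005. arXiv:cs/0605106.

\bibitem{CY}
Y. Cao and M. Ying, ``Supervisory control of fuzzy discrete event systems,'' \emph{IEEE Trans. Syst., Man, Cybern. B}, vol.~35, no.~2, pp.~366--371, 2005. Statements are numbered as in arXiv:cs/0405040.

\bibitem{DQ}
W. Deng and D. Qiu, ``Bi-fuzzy discrete event systems and their supervisory control theory,'' arXiv:1610.02470, 2016.

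\bibitem{Birkhoff}
G. Birkhoff, \emph{Lattice Theory}, 3rd ed. Providence, RI: American Mathematical Society, 1967.

\bibitem{MT}
M. Mizumoto and K. Tanaka, ``Some properties of fuzzy sets of type 2,'' \emph{Information and Control}, vol.~31, no.~4, pp.~312--340, 1976.

\bibitem{WW}
C. Walker and E. Walker, ``The algebra of fuzzy truth values,'' \emph{Fuzzy Sets and Systems}, vol.~149, pp.~309--347, 2005.

\bibitem{HWW}
J. Harding, C. Walker, and E. Walker, ``Lattices of convex normal functions,'' \emph{Fuzzy Sets and Systems}, vol.~159, pp.~1061--1071, 2008.

\end{thebibliography}

\end{document}
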